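# Convex Integral Functionals and the Meyers–Serrin Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an even convex function of $m\times n$ matrices, $n\ge2$, which vanishes only at the origin, satisfies the doubling condition, and grows between the powers $p$ and $q$, where $1\le p\le q<\infty$. We prove that the mappings smooth in $\Omega$ are dense in the Sobolev space of $\int_\Omega f(Du)$, for every such $f$ and every bounded open $\Omega\subset\mathbb R^n$, if and only if $m=1$ or $1/p-1/q\le1/(n-1)$. Density also fails for a polynomial integrand on an analytic domain in $\mathbb R^{10}$. On $\mathbb R^8$, a strictly convex polynomial integrand has a nonconstant entire minimizer of finite energy.

## §1. Introduction.

Let $\Omega$ be an open subset of $\mathbb R^n$, and let $f$ be a finite convex function on the $m\times n$ matrices. We study the functional

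$$I(u)=\int_\Omega f(Du(x))\,dx,\qquad u:\Omega\to\mathbb R^m,\tag{1}$$

whose integrand depends neither on $x$ nor on $u$. Under the customary hypotheses of Orlicz space theory, recalled in §2, the summable mappings with $I(u)<\infty$ form a Banach space $W$. Let $H$ be the closure in $W$ of the members of $W$ that are smooth in $\Omega$. Nothing further is required of them near the boundary. Is $H=W$?

For $f(\xi)=|\xi|^p$ this is the theorem of Meyers and Serrin [11]. Donaldson and Trudinger [7] extended it to functions of $|\xi|$. A convex function may, however, grow at different rates in different directions. An example is

$$f(\xi)=|\xi|^p+|A\xi|^q,\tag{2}$$

where $A$ is a linear map.

The question is one of duality. Rockafellar [12, Theorem 2] showed that the conjugate of a proper convex integral functional is the same whichever decomposable space is used to compute it. The spaces of derivatives that motivate his paper are not decomposable. For them, density theorems must guarantee that a conjugate, and hence the value of a variational problem, does not depend on the regularity asked of the competitors.

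When $f$ depends on $x$, density may fail, as Zhikov [15] discovered; see also Balci, Diening and Surnachev [1]. Those obstructions are local. For (1) there is no local obstruction, since by Jensen's inequality mollification approximates $u$ on every relatively compact subset. Positive results for anisotropic integrands, chiefly with $m=1$, are given in [3, 4, 5]. The closest work on systems is that of Koch, Ruf and Schäffner [10]. For integrands growing between the powers $p$ and $q$, they proved smooth approximation in Dirichlet classes on Lipschitz domains under the condition

$$\frac1p-\frac1q\le\frac1{n-1}.\tag{3}$$

They gave no negative result. We know of no published example of the form (1), with $f$ doubling, in which $H\ne W$.

Our main result determines exactly when the Meyers–Serrin theorem holds for all such integrands and all bounded open sets: when $m=1$ or (3) holds. Sufficiency, in §2, is an adaptation of the method of [10]. The principal work is the converse, in §3. In every other case we construct a reflexive example in which not even the locally bounded mappings are dense.

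The domain in §3 is irregular. In §4 we give an example in $\mathbb R^{10}$ with an analytic boundary and a uniformly convex polynomial integrand. In §5 we consider $\Omega=\mathbb R^n$, where the classical theorem asserts the density of compactly supported mappings. For suitable integrands this fails in each dimension $n\ge3$, and the Liouville theorem for minimizers of finite energy fails with it.

The use of a separating functional to disprove density comes from [15] and [1]. Convex functions whose directions of fast growth change with the size of the argument appear in [6]. The domain of §3 is of the familiar "rooms and passages" kind.

## §2. Young Integrands and Partitions of Unity.

Until §5, $\Omega$ is bounded, $n\ge2$, and $1\le p\le q<\infty$. The letter $C$ denotes constants that may change from line to line.

A *Young integrand of type* $(p,q)$ is an even convex function $f\ge0$, vanishing exactly at $0$, such that

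$$f(2\xi)\le Cf(\xi),\qquad C^{-1}|\xi|^p-C\le f(\xi)\le C(1+|\xi|^q).\tag{4}$$

The matrix fields $\xi$ with $f(\xi)$ summable form the Orlicz space $L^f$, with norm

$$\|\xi\|_f=\inf\Big\{s>0:\int_\Omega f(\xi/s)\le1\Big\}.$$

The inclusions $L^q\subset L^f\subset L^p$ are continuous. By (4), $\|\xi_k\|_f\to0$ if and only if $\int f(\xi_k)\to0$, so bounded fields are dense. Mollification, after extension by zero, is a contraction of $L^f$. It therefore converges strongly to the identity.

We put

$$V=\{v\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^m):I(v)<\infty\},\qquad W=V\cap L^1,$$

and give $W$ the norm $\|v\|_1+\|Dv\|_f$.

**Theorem 1.** *Let $f$ be a Young integrand of type $(p,q)$. If $m=1$, or if (3) holds, then $H=W$.*

**Proof.** Cover $\Omega$ by balls $B_i=B(x_i,\rho_i)$ such that the balls $3B_i$ are relatively compact and locally finite in $\Omega$. Let $u\in W$. We seek Lipschitz functions $0\le\eta_i\le1$, equal to $1$ on $B_i$ and to $0$ off $2B_i$, and mollifications $u_k$ of $u$ with radii tending to $0$, such that

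$$\lim_{k\to\infty}\big\|\,|u_k-u|\,|\nabla\eta_i|\,\big\|_q=0\quad\text{for every }i.\tag{5}$$

If $m=1$, the truncations of $u$ converge to $u$ in $W$. We may then suppose $u$ bounded, and any choice satisfies (5).

If (3) holds, we choose good spheres, following [2], [13] and [10, Lemma 3.1]. Take the $u_k$ so that $\sum_k\|u_k-u\|^p_{W^{1,p}(2B_i)}<\infty$ for each $i$. By the theorems of Fubini and Egorov, there is a set $R_i\subset(\rho_i,2\rho_i)$ of positive measure such that $u_k-u\to0$ in $W^{1,p}(\partial B(x_i,\rho))$, uniformly for $\rho\in R_i$. By (3) and Sobolev's inequality on spheres, the same is true in $L^q$. Hence (5) holds with

$$\eta_i(x)=|R_i\cap(|x-x_i|,\infty)|\,/\,|R_i|.$$

Set $\varphi_i=\eta_i/\sum_l\eta_l$. Since $|\nabla\varphi_i|$ is bounded by twice a finite sum of the $|\nabla\eta_l|$, we have $\varphi_i(u_k-u)\to0$ in $W$. Given $\varepsilon>0$, choose $k(i)$ so that this norm is less than $\varepsilon2^{-i}$. The Lipschitz mapping $\varphi_iu_{k(i)}$ lies within $\varepsilon2^{-i}$, in $W$, of some $v_i\in C_c^\infty(3B_i)$. Then $\sum v_i$ is smooth in $\Omega$ and within $2\varepsilon$ of $u$. ∎

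**Remark.** For all $m,p,q$, the proof shows that $W\cap L^q_{\rm loc}\subset H$. The issue is therefore whether a mapping of finite energy can be approximated by mappings that are locally in $L^q$.

## §3. A Functional Which Vanishes on the Smooth Mappings.

**Theorem 2.** *Suppose that $m\ge2$ and that (3) fails. Then there exist a bounded connected open set $\Omega\subset\mathbb R^n$, a Young integrand $f$ of type $(p,q)$ with $L^f$ reflexive, a mapping $u\in W\cap W^{1,p}(\Omega)$, and a linear functional $\Lambda$ on $V$, such that*

$$|\Lambda(v)|\le C\|Dv\|_f\ \text{ on }V,\qquad\Lambda(u)=1,\qquad\Lambda=0\ \text{ on }V\cap L^q_{\rm loc}(\Omega).\tag{6}$$

The domain contains an infinite chain of bodies joined by thin plates, which act as levers. Finite energy forces a difference in one component of $v$ to reappear, magnified, in the other component at the next body. Vertical columns carry some of the magnified values into a fixed compact subset of $\Omega$. A mapping that is locally in $L^q$ cannot accommodate them.

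**Proof.** *Step 1. Constants.* Put $d=n-1$, and write $x=(z,t)\in\mathbb R^d\times\mathbb R$. The failure of (3) implies $d\ge2$. Increasing $p$ slightly, we may assume $p>1$. Choose $\beta$ with

$$d/q<\beta<d/p-1,\qquad\text{so that}\quad\eta:=d-p-\beta p>0.\tag{7}$$

Let $Q=\max(q,d+1)$, $\theta=\min(1,d-p)$ and $N=3d$. Fix integers $L\ge(3Q+4)/\theta$ and $P\ge(2N+1)/\theta$.

Write $[k]=1$ for odd $k$ and $[k]=2$ for even $k$. With $e_i$ the coordinate vectors, define

$$\lambda_k=2^{\beta k^2},\qquad\gamma_k=\lambda_ke_{[k]}\in\mathbb R^m,\qquad\pi_k=\lambda_k^{-1}e_{[k]}\in\mathbb R^m,\qquad h_k=2^{-Nk}.$$

Let $\mathcal P=\{2,4,8,\dots\}$ and $r_0=1$, and put

$$r_k=2^{1-2k}r_{k-1}\quad(k\notin\mathcal P),\qquad r_k=2^{1-2k-2Pk}r_{k-1},\quad s_k=2^{Pk}r_k\quad(k\in\mathcal P).$$

Then

$$r_k=2^{-k^2+O(k)},\qquad \frac{r_k}{r_i}\le2^{i^2-k^2}\ \ (i\le k),\qquad\frac{s_k}{r_i}\le2^{-Pk+i^2-k^2}\ \ (i<k).\tag{8}$$

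Finally fix a large $J\in\mathcal P$, with $J\ge2N$. Constants below do not depend on the indices $j,k$.

*Step 2. The domain and the mapping.* Let $Z=(-1,1)^d$. The *bodies* are the disjoint convex sets $G=\{z\in Z:z_1+z_2<0\}$ and, for $k\ge J-1$,

$$B_k=\{z:\ z_1,z_2>0,\ \ 8r_{k+1}<z_1+z_2<4r_k,\ \ |z_i|<z_1+z_2\text{ for }i>2\}.$$

The box $T(\rho)=(\rho,2\rho)^2\times(-\rho,\rho)^{d-2}$ lies in $B_k$ when $4r_{k+1}\le\rho\le r_k$, and $-T(\rho)$ then lies in $G$.

For odd $k\ge J$, the three *plates of stage $k$* are the boxes

$$(a\rho,b\rho)\times(\rho,(1+h_k)\rho)\times(-\rho,\rho)^{d-2}$$

specified in the table. For even $k$, interchange $z_1$ and $z_2$ in this description and in the next paragraph.

| scale $\rho$ | $(a,b)$ | bodies joined | covector $\sigma$ |
|---|---|---|---|
| $k^Lr_k$ | $(-3,1)$ | $G,\ B_{k-1}$ | $\pi_k$ |
| $r_k$ | $(0,9)$ | $B_k,\ B_{k-1}$ | $\pi_{k-1}+\pi_k$ |
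| $k^{-L}r_k$ | $(-3,1)$ | $G,\ B_k$ | $\pi_{k-1}$ |

The *ends* of a plate are the parts where $z_1/\rho$ lies in $(a,a+1)$ or in $(b-1,b)$. For $J$ large, the plates are disjoint and each meets only the two bodies listed. Its ends lie in those bodies, even after being widened to $\rho<z_2<2\rho$. Within the plate the two bodies are separated by a *middle section*. This is $3<z_1/\rho<4$ for the second plate and $-1<z_1/\rho<0$ for the others.

Let $S$ be the union of the bodies and plates. We define $\Omega$ as the union of

- the layer $S\times(-1,1)$;
- the blocks $Z\times(2,5)$ and $Z\times(-5,-2)$;
- the columns $T(r_k)\times(0,5)$ and $(-T(r_k))\times(-5,0)$, for $k\in\mathcal P$, $k\ge J$.

This set is bounded, open and connected.

In the layer, let $u=0$ over $G$ and $u=\gamma_k$ over $B_k$. Over a plate of stage $k$, interpolate linearly in $z_{[k]}$ across the middle section, and keep $u$ constant on either side. On the lower block and lower columns let $u=0$. On the $k$th upper column let $u=\gamma_k$. On the upper block let

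$$u=\gamma_{J/2}+\sum_{k\in\mathcal P,\ k\ge J}(\gamma_k-\gamma_{k/2})\,\psi(z/s_k),$$

where $\psi$ is smooth, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Since $T(r_k)\subset\{2s_{2k}<|z|<s_k\}$, the definitions agree on overlaps.

The derivative $Du$ vanishes except over the middle sections and on the *shells* $\{s_k<|z|<2s_k\}\times(2,5)$. We call these sets *transitions*. To each belong a vector $\gamma$, a scale $\rho$ and a thickness $h'$, such that its volume is at most $Ch'\rho^d$ and on it

$$Du=\gamma\otimes\zeta(x),\qquad|\zeta|\le C/\rho.\tag{9}$$

For a plate of stage $k$, we have $h'=h_k$, $\zeta$ is parallel to $e_{[k]}$, and $\gamma$ is respectively $\gamma_{k-1}$, $\gamma_k-\gamma_{k-1}$ or $\gamma_k$. In each case $\gamma$ is orthogonal to the covector of the plate. For a shell, $h'=1$, $\rho=s_k$, and $\gamma$ is a multiple of $e_2$ of length at most $\lambda_k$.

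Each transition of stage $k$ contributes at most $2^{-\eta k^2+O(k)}$ to $\int|Du|^p$. The terms of size $\lambda_k$ in the definition of $u$ occupy a volume at most $2^{-dk^2+O(k)}$. It follows that $u\in W^{1,p}(\Omega)$. Also $\partial_tu=0$.

*Step 3. The integrand.* Let $\Phi(s)=s^Q$ for $0\le s\le1$ and $\Phi(s)=1+(Q/p)(s^p-1)$ for $s\ge1$. This function is convex and increasing, and

$$s\le1+\Phi(s),\qquad\Phi(s)\le Qs^c\ \ (p\le c\le Q),\qquad p\,\Phi(s)\le s\Phi'(s)\le Q\,\Phi(s).\tag{10}$$

Write $\sigma\xi$ for the product of a row vector $\sigma$ and a matrix $\xi$. For $j\ge J$ we introduce two kinds of *terms of stage $j$*. The *body terms* are

$$g(\xi)=j^{-3}r^{-d}\,\Phi\big(j^3r\,|\pi_j\xi|\big),\tag{11}$$

one for each integral power $r$ of $2$ with $(j+1)^{-L}r_{j+1}\le r\le2j^Lr_j$. For these we write $\sigma=\pi_j$ and $h=1$. The *plate terms* are

$$g(\xi)=j^{-3}h^{-1}r^{-d}\,\Phi\big(j^3r\,|\sigma\xi e_{[j]}|\big),\tag{12}$$

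one for each plate of stage $j$. Here $r$ is its scale, $\sigma$ is its covector, and $h=h_j$. There are $O(j)$ terms of stage $j$. Summing over all terms, set

$$f(\xi)=|\xi|^p+|\xi e_n|^q+\sum g(\xi).\tag{13}$$

By (10) with $c=q$, a term of stage $j$ is at most $2^{(d-q-\beta q)j^2+O(j)}|\xi|^q$. Since $\beta q>d$, we obtain $|\xi|^p\le f(\xi)\le|\xi|^p+C|\xi|^q$. The last part of (10) gives

$$s^pf(\xi)\le f(s\xi)\le s^Qf(\xi)\qquad(s\ge1).\tag{14}$$

Thus $f$ is a Young integrand of type $(p,q)$. By (14), both $f$ and its conjugate are doubling, and so $L^f$ is reflexive [5, Chapter 3].

*Step 4. The energy of $u$ is finite.* Consider a term of stage $j$ and a transition of stage $k$. By (9) and (10), for any $c\in[p,Q]$ the integral of $g(Du)$ over the transition is at most

$$C\,j^{3Q}\,\frac{h'}h\,\Big(\frac r\rho\Big)^{c-d}\,|\sigma\cdot\gamma|^c.\tag{15}$$

We show that this integral is $O(\max(j,k)^{-4})$. That suffices, because only $O(M^2)$ pairs have $\max(j,k)=M$.

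(a) *A plate term and a plate.*If $j-k$ is odd, then $Du\,e_{[j]}=0$ and the integral vanishes.

If $j=k$, a term gives zero on its own plate. On the other two we have $h'=h$ and $|\sigma\cdot\gamma|\le1$, while $r/\rho$ is at most $j^{-L}$ or at least $j^L$. Taking $c=Q$ or $c=p$ accordingly gives $Cj^{3Q-L\theta}\le Cj^{-4}$.

If $k-j$ is even and positive, then $h'\le h$ and $|\sigma\cdot\gamma|\le2\lambda_k/\lambda_j$. With $c=p$, (8) gives $Ck^C2^{-\eta(k^2-j^2)}\le Ck^C2^{-\eta k}$.

If $j-k$ is even and positive, then $|\sigma\cdot\gamma|\le2$. With $c=Q$ we get $Cj^C2^{N(j-k)}2^{k^2-j^2}\le Cj^C2^{-j}$.

(b) *A body term and a plate.* Here $|\sigma\cdot\gamma|\le\lambda_k/\lambda_j$. For $k<j$, the choice $c=Q$ gives $Cj^C2^{-j}$. For $k=j$, the choice $c=d$ gives $Cj^{3Q}h_j$. For $k>j$, the choice $c=p$ gives

$$Ck^Ch_k\Big(\frac{r_k}{r_{j+1}}\Big)^{d-p}\Big(\frac{\lambda_k}{\lambda_j}\Big)^p\le Ck^Ch_k\Big(\frac{\lambda_{j+1}}{\lambda_j}\Big)^p\le Ck^C2^{-dk}.$$

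(c) *Any term and a shell.* Now $k\in\mathcal P$. The body terms of stage $k-1$ give zero, since $\pi_{k-1}$ is parallel to $e_1$.

Every other term with $j<k$ has $h\ge h_k$, $r\ge k^{-L}r_i$ and $|\sigma|\le2/\lambda_{i-1}$ for some $i<k$. Indeed, take $i=j+1$ for a body term and $i=j$ for a plate term. With $c=p$, the last part of (8) gives

$$Ck^C\,2^{Nk}\,2^{-P(d-p)k}\,(\lambda_i/\lambda_{i-1})^p\le Ck^C2^{-k}.$$

If $j\ge k$, then $|\sigma\cdot\gamma|\le2$. The choice $c=Q$ gives $Cj^C2^{Nj-Pk+k^2-j^2}\le Cj^C2^{-j}$.

This proves that $I(u)<\infty$.

*Step 5. The functional.* Let $v\in V$. For $A\subset S$, "the mean on $A$" will signify the mean over $A\times(-1,1)$. For $k\ge J$, let $c_k(v)$ be the mean of $\pi_k\cdot v$ on $T(r_k)$ minus its mean on $-T(r_k)$. We claim that

$$|c_k(v)-c_{k-1}(v)|\le C(D_{k-1}+D_k),\qquad D_j=\sum_{g\text{ of stage }j}\Big(j^{-3}+\int_\Omega g(Dv)\Big).\tag{16}$$

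Let $E_r$ be the part of the layer where $\max|z_i|<9r$. Its volume is at most $Cr^d$. The inequality $s\le1+\Phi(s)$ therefore gives, for a body term of stage $j$,

$$r^{1-d}\int_{E_r}|\nabla(\pi_j\cdot v)|\le Cj^{-3}+\int_\Omega g(Dv).\tag{17}$$

By Poincaré's inequality in $z$, a constant times the left side controls the difference of the means of $\pi_j\cdot v$ on any two sets of volume comparable to $r^d$ that lie in a single body and in $\{\max|z_i|<9r\}$. It also controls the difference of the means on an end of a plate of scale $\rho\in(r/2,r]$ and on the widened end. This follows by integration in the thin direction, with a constant independent of the thickness.

Put $w=\pi_{k-1}\cdot v$ and $w'=\pi_k\cdot v$. Write $\approx$ for equality up to an error $C(D_{k-1}+D_k)$. The radii in (11), both for $j=k-1$ and for $j=k$, cover all three scales of stage $k$, as well as every scale between these and $r_j$. Passing through the boxes $\pm T(r)$ at successive dyadic scales, we find the following in each of $B_{k-1}$, $B_k$ and $G$.

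- The means of $w$ on the ends of the plates of stage $k$ and on the boxes $\pm T(r_{k-1})$, so far as these sets lie in that body, are all $\approx$ one number. Call it $w_+$, $w_-$, $w_0$ for the three bodies respectively.
- The same holds for $w'$, with $\pm T(r_k)$ in place of $\pm T(r_{k-1})$. Call the numbers $w'_+,w'_-,w'_0$.

Next, let $\Pi$ be a plate of stage $k$, with scale $r$, covector $\sigma$ and term $g$. By integration along the plate, the means of $\sigma\cdot v$ on its two ends differ by at most

$$Ch_k^{-1}r^{1-d}\int_{\Pi\times(-1,1)}|\sigma\,Dv\,e_{[k]}|\le C\Big(k^{-3}+\int_\Omega g(Dv)\Big).$$

The three plates thus give

$$w'_+\approx w'_0,\qquad w_++w'_+\approx w_-+w'_-,\qquad w_-\approx w_0.$$

Consequently $c_k(v)\approx w'_--w'_0\approx w_+-w_0\approx c_{k-1}(v)$, which is (16).

Now $\sum D_j\le C+I(v)$. Also $|c_J(v)|\le C\|Dv\|_1$, since $B_J$ and $G$ are joined by a plate. Hence

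$$\Lambda(v)=\lim_{k\to\infty}c_k(v)\tag{18}$$

exists, is linear, and is bounded on $\{I\le1\}$. This is the inequality in (6). Moreover $c_k(u)=\pi_k\cdot\gamma_k=1$, so $\Lambda(u)=1$.

Finally, let $v\in V\cap L^q_{\rm loc}(\Omega)$. The set $K=[-\frac12,\frac12]^d\times\{3\le|t|\le4\}$ is compact in $\Omega$, and $\partial_tv\in L^q(\Omega)$ by (13). For $k\in\mathcal P$, integration along the two columns and Hölder's inequality yield

$$|c_k(v)|\le C\lambda_k^{-1}r_k^{-d/q}\big(\|v\|_{L^q(K)}+\|\partial_tv\|_q\big).$$

This tends to zero by (7) and (8). Thus $\Lambda(v)=0$. ∎

Theorems 1 and 2 together give the result announced in §1.

**Corollary 1.** *Let $n\ge2$, $m\ge1$ and $1\le p\le q<\infty$. In order that $H=W$ for every bounded open $\Omega\subset\mathbb R^n$ and every Young integrand of type $(p,q)$ on the $m\times n$ matrices, it is necessary and sufficient that $m=1$ or that (3) hold.*

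Since (6) involves only $Dv$, the negative conclusion does not depend on our use of $\|v\|_1$ in the norm of $W$. It also has a variational form, in which the data are smooth and no boundary condition is imposed.

**Corollary 2.** *For the domain and integrand of Theorem 2, there is $y\in C_c^\infty(\Omega;\mathbb R^m)$ such that*

$$-\infty<\inf_{v\in W}\Big\{I(v)-\int_\Omega y\cdot v\Big\}<\inf_{v\in C^\infty(\Omega)}\Big\{I(v)-\int_\Omega y\cdot v\Big\}.\tag{19}$$

**Proof.** For $\tau\in(L^f)^*$, let $I_0^*(\tau)$ and $I_1^*(\tau)$ be the suprema of $\langle\tau,Dv\rangle-I(v)$ over $V\cap C^\infty(\Omega)$ and over $W$, respectively. By (14), $I(v)\ge\|Dv\|_f^p$ when $\|Dv\|_f>1$, where $p>1$ as in the proof above. These convex functions are therefore bounded on bounded sets, and hence continuous.

By the Hahn–Banach theorem, $\Lambda(v)=\langle\tau,Dv\rangle$ for some $\tau$. Then $I_0^*(\tau)=0$. On the other hand, $I_1^*(\tau)\ge s-s^pI(u)>0$ for small $s>0$.

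Smooth compactly supported matrix fields separate the points of the reflexive space $L^f$, so they are dense in its dual. Thus $I_0^*(\tau')<I_1^*(\tau')$ for one such field $\tau'$. Take $y=-\operatorname{div}\tau'$. ∎

## §4. A Polynomial Integrand on an Analytic Domain.

In this section $n=10$, $m=8$, and $x=(z,t)\in\mathbb R^8\times\mathbb R^2$. Let $\Omega$ be the solid torus $\{F<0\}$, where, for $t\ne0$,

$$F(z,t)=\Big|z-\frac{t_1}{|t|}e_1\Big|^2+(|t|-3)^2-1.\tag{20}$$

Its boundary is a real-analytic hypersurface. To $v:\Omega\to\mathbb R^8$ we associate the differential form $\omega_v=\sum v_i\,dz_i$. Then

$$|d\omega_v|^2=\sum_{i<k}(\partial_{z_i}v_k-\partial_{z_k}v_i)^2+|D_tv|^2.$$

Consider

$$I(v)=\int_\Omega\big(|Dv|^2+|d\omega_v|^{12}\big).\tag{21}$$

The integrand is a uniformly convex polynomial of the form (2).

**Theorem 3.** *For (20) and (21), $H\ne W$.*

**Proof.** We use a second-order analogue of Zhikov's saddle [15]. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. Put $\phi(z)=\chi(z_1/|z|^2)$. Then $\phi=1$ on $B(e_1,1)$ and $\phi=0$ on $B(-e_1,1)$.

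For small $r$, the first two derivatives of $\phi$ are $O(r^{-4})$ on $\{r<|z|<2r\}$. They vanish there outside a set of volume $O(r^9)$. Hence $\nabla\phi\in W^{1,2}_{\rm loc}(\mathbb R^8)$.

Define $u=\nabla\phi(z)$ where $t_2>0$, and $u=0$ elsewhere. At the points of $\Omega$ with $t_2=0$ we have $z\in B(\pm e_1,1)$, so $u$ vanishes near them. Thus $u\in W^{1,2}(\Omega)$ and $d\omega_u=0$, and $u\in W$.

Let $b(\theta)$ be smooth and $2\pi$-periodic, equal to $1$ for $|\theta|\le\pi/4$ and to $-1$ for $|\theta-\pi|\le\pi/4$. For $a\in\mathbb R^{10}$ with $|a|\le\frac12$, consider the closed curves

$$\Gamma_{\varepsilon,a}(\theta)=(\varepsilon b(\theta)e_1,\ 3\cos\theta,\ 3\sin\theta)+\varepsilon a.$$

At $\varepsilon=0$ we have $F=-\sin^2\theta$, and $\nabla F=-2b(\theta)e_1$ at $\theta=0,\pi$. The curves therefore lie in $\Omega$ for $0<\varepsilon\le\varepsilon_0$, if $\varepsilon_0$ is small.

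Let $\Lambda_\varepsilon(v)$ be the average over $a$ of $\int_{\Gamma_{\varepsilon,a}}\omega_v$. It is the average of

$$\varepsilon\int_0^{2\pi}v_1(\Gamma_{\varepsilon,a}(\theta))\,b'(\theta)\,d\theta.$$

This is a continuous functional on $L^1(\Omega)$. It involves only the values of $v$ on a compact subset of $\Omega$ that does not depend on $\varepsilon$.

If $v$ is smooth in $\Omega$, it follows that $\Lambda_\varepsilon(v)\to0$ as $\varepsilon\to0$. By Stokes' theorem and Hölder's inequality in $a$,

$$|\partial_\varepsilon\Lambda_\varepsilon(v)|\le C\varepsilon^{-10/12}\|d\omega_v\|_{12}.$$

Integrating in $\varepsilon$, we obtain

$$|\Lambda_{\varepsilon_0}(v)|\le C\|d\omega_v\|_{12}.\tag{22}$$

By continuity, (22) holds throughout $H$.

For $u$, only the arc $\pi/4\le\theta\le3\pi/4$ contributes to the circulation. Along it $z$ passes from $B(e_1,1)$ to $B(-e_1,1)$, avoiding $0$ for almost every $a$. Hence $\Lambda_{\varepsilon_0}(u)=-1$, and $u$ violates (22). ∎

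## §5. The Whole Space, With an Application to Liouville's Theorem.

We now take $\Omega=\mathbb R^n$. Call $u$ an *entire minimizer of finite energy* if $I(u)<\infty$ and $I(u)\le I(u+v)$ for all compactly supported $v\in W^{1,1}$.

For $f(\xi)=|\xi|^p$ with $1<p<\infty$, such a mapping is constant. Indeed, by Sobolev's density theorem (see [8]), $-Du$ is an $L^p$ limit of gradients of test functions. This argument breaks down for functionals of the form

$$I(v)=\int_{\mathbb R^n}\big(|Dv|^q+|\mathcal Av|^p\big),\tag{23}$$

where $\mathcal Av$ is a fixed linear function of $Dv$.

**Theorem 4.** *Consider (23) in either of the following cases.*

(a) *$n=8$, $m=2$, $p=2$, $q=6$, and $\mathcal Av=\nabla_xv_1+\nabla_yv_2$ for $(x,y)\in\mathbb R^4\times\mathbb R^4$.*

(b) *$m=n\ge3$, $p=2n/(n+2)$, $q=2n/(n-2)$, and $\mathcal Av$ consists of the quantities $\partial_iv_k-\partial_kv_i$ together with $\partial_nv_n-\sum_{i<n}\partial_iv_i$.*

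*Then $C_c^\infty$ is not dense in the space $X$ of mappings of finite energy, taken modulo constants, with the norm $\|Dv\|_q+\|\mathcal Av\|_p$. Furthermore, $I$ has a nonconstant entire minimizer of finite energy.*

**Proof.** We shall verify two facts. First, for each matrix field $\tau\in C_c^\infty$,

$$\Big|\int\tau\cdot Dv\Big|\le C_\tau\|\mathcal Av\|_p\qquad\text{for all }v\in C_c^\infty.\tag{24}$$

Second, there is a nonconstant $w\in X$ with $\mathcal Aw=0$.

Granting these, (24) extends to the closure $X_0$ of $C_c^\infty$, so $w\notin X_0$. The space $X$ is reflexive, being a closed subspace of $L^q\times L^p$. The convex, continuous and coercive functional $I$ therefore attains its minimum on $w+X_0$ at some $u$. Since $u\notin X_0$, it is nonconstant. If $v$ has compact support and $I(u+v)<\infty$, then $v\in X_0$ by mollification. Hence $u$ is an entire minimizer.

*Case* (a). Let $(\xi,\zeta)$ be the Fourier variables, and let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $\xi$. The smaller singular value $\kappa$ of the matrix with columns $\xi,\zeta$ satisfies

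$$|\xi\hat v_1+\zeta\hat v_2|\ge\kappa|\hat v|,\qquad\kappa\ge|\xi|\,|\zeta^\perp|\,/\,|(\xi,\zeta)|.$$

An inverse square is locally summable in three and in four dimensions. Thus $|(\xi,\zeta)|\,\hat\tau/\kappa\in L^2$, and (24) follows from Plancherel's theorem.

Choose $\psi\in C_c^\infty(\mathbb R^4)$, supported in the unit ball, with $\psi(0)=1$. Put

$$w(x,y)=\int_0^{\pi/2}(-\sin\theta,\cos\theta)\,\psi(x\cos\theta+y\sin\theta)\,d\theta.$$

Then $\mathcal Aw=0$ and $w(0,0)\ne0$. Both $|w|$ and $|Dw|$ are bounded by a multiple of

$$\mu(x,y)=\big|\{\theta\in(0,\pi/2):|x\cos\theta+y\sin\theta|<1\}\big|\le C/|(x,y)|.$$

In particular, $w$ tends to zero at infinity and is nonconstant. By Fubini's theorem, the integral of $\mu$ over the ball of radius $2R$ is at most $CR^4$. Hence the integral of $\mu^6$ over $\{R<|(x,y)|<2R\}$ is at most $C/R$, and $Dw\in L^6$.

*Case* (b). This is a direct consequence of two known estimates for the wave operator $\Box=\partial_n^2-\sum_{i<n}\partial_i^2$, with $p,q$ as stated.

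- One has $\|\phi\|_q\le C\|\Box\phi\|_p$ for $\phi\in C_c^\infty(\mathbb R^n)$; see Kenig, Ruiz and Sogge [9].
- Solutions of $\Box\phi=0$ with Cauchy data in $C_c^\infty(\mathbb R^{n-1})$ belong to $L^q(\mathbb R^n)$; see Strichartz [14].

Each $\Box v_k$ is a linear combination of first derivatives of $\mathcal Av$. Put $\phi(x)=\int\tau(x')\cdot Dv(x+x')\,dx'$. For each multi-index $\alpha$, the function $\Box\partial^\alpha\phi$ is a convolution of $\mathcal Av$ with a fixed test function. Hence $\|\partial^\alpha\phi\|_q\le C_{\tau,\alpha}\|\mathcal Av\|_p$. Sobolev's inequality now bounds $|\phi(0)|$, which gives (24).

For $w$, take the gradient of a nonzero solution of the wave equation with Cauchy data in $C_c^\infty$. The entries of $Dw$ are again such solutions, so they lie in $L^q$. ∎

**Remark.** Corollary 1 is exact in the generality of the Meyers–Serrin theorem for bounded sets, where no regularity of the boundary is assumed. We make no claim that the dimensions or exponents in Theorems 3 and 4 are optimal.

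## References

1. A. Kh. Balci, L. Diening and M. Surnachev, New examples on Lavrentiev gap using fractals, *Calc. Var. Partial Differential Equations* 59 (2020), article 180.
2. P. Bella and M. Schäffner, On the regularity of minimizers for scalar integral functionals with $(p,q)$-growth, *Anal. PDE* 13 (2020), 2241–2257.
3. M. Borowski and I. Chlebicka, Modular density of smooth functions in inhomogeneous and fully anisotropic Musielak–Orlicz–Sobolev spaces, *J. Funct. Anal.* 283 (2022).
4. P. Bousquet, Non occurrence of the Lavrentiev gap for multidimensional autonomous problems, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 24 (2023).
5. I. Chlebicka, P. Gwiazda, A. Świerczewska-Gwiazda and A. Wróblewska-Kamińska, *Partial Differential Equations in Anisotropic Musielak–Orlicz Spaces*, Springer, 2021.
6. I. Chlebicka and P. Nayar, Essentially fully anisotropic Orlicz functions and uniqueness to measure data problem, *Math. Methods Appl. Sci.* 45 (2022).
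7. T. K. Donaldson and N. S. Trudinger, Orlicz–Sobolev spaces and imbedding theorems, *J. Funct. Anal.* 8 (1971), 52–75.
8. P. Hajłasz and A. Kałamajska, Polynomial asymptotics and approximation of Sobolev functions, *Studia Math.* 113 (1995), 55–64.
9. C. E. Kenig, A. Ruiz and C. D. Sogge, Uniform Sobolev inequalities and unique continuation for second order constant coefficient differential operators, *Duke Math. J.* 55 (1987), 329–347.
10. L. Koch, M. Ruf and M. Schäffner, On the Lavrentiev gap for convex, vectorial integral functionals, arXiv:2305.19934.
11. N. G. Meyers and J. Serrin, $H=W$, *Proc. Nat. Acad. Sci. U.S.A.* 51 (1964), 1055–1056.
12. R. T. Rockafellar, Convex integral functionals and duality, in *Contributions to Nonlinear Functional Analysis* (E. H. Zarantonello, ed.), Academic Press, 1971, 215–236.
13. M. Ruf and M. Schäffner, New homogenization results for convex integral functionals and their Euler–Lagrange equations, arXiv:2303.15337.
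14. R. S. Strichartz, Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations, *Duke Math. J.* 44 (1977), 705–714.
15. V. V. Zhikov, On Lavrentiev's phenomenon, *Russian J. Math. Phys.* 3 (1995), 249–269.
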